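# Image inpainting from a coarse grid of pixels: curvature, aliasing and sharp guarantees for shearlets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Labate and Rodriguez Ayllon extended the analysis of inpainting across a thin strip from line singularities to curves with nonvanishing curvature. We ask whether there is a mask for which curvature is the reason that inpainting succeeds, and we show that regular decimation is such a mask. A singularity is band-pass filtered to resolution $2^{-2j}$, and one pixel in every $q\times q$ block is kept. For a smooth closed curve with nonvanishing curvature, and $j$ and $q$ above fixed constants, shearlet $\ell^1$ minimization has relative error comparable to $\min(1,q^22^{-j})$ in the $\ell^1$ analysis norm. With a quadratic term added to the objective, the same law holds for the squared relative $L^2$ error. The critical decimation factor is thus $2^{j/2}$, whereas wavelets fail whenever $q\to\infty$. For a line segment, the critical exponent for recovery uniformly in the position of the grid is $1/\tau$ instead of $1/2$, where $\tau$ is the irrationality exponent of the slope.

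*Keywords:* Inpainting; $\ell^1$ minimization; Shearlets; Aliasing; Curvature; Diophantine approximation.

## 1. Introduction

Inpainting is the task of restoring an image on a region where its values have been lost. A standard approach selects, among the images that agree with the data, one whose wavelet, curvelet or shearlet coefficients have the smallest $\ell^1$ norm [5].

King, Kutyniok and Zhuang [13] analyzed this method using the notion of clustered sparsity from [4]. They filter a line singularity to frequencies of size $2^{2j}$ and remove a strip of width $h_j$. They prove asymptotic recovery when $h_j=o(2^{-2j})$ for wavelets and when $h_j=o(2^{-j})$ for shearlets. Genzel and Kutyniok [6] treated other scalings and proposed measuring the error in the $\ell^1$ norm of the coefficients. Textures were added in [3]. Guo, Labate and Rodriguez Ayllon [9] replaced the line by a closed curve with nonvanishing curvature. For $\ell^1$ minimization they obtained the same gap sizes as [13], using a modified masking operator in the shearlet case.

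In [9], curvature is a difficulty to be overcome, and in the end curves behave like lines. It is natural to ask: *is there a mask for which curvature is the reason that inpainting works?*

In this paper we show that regular decimation is such a mask. We keep one pixel of side $2^{-2j}$ in every $q\times q$ block, so that almost the whole image is missing when $q$ is large. For a smooth closed curve with nonvanishing curvature, we determine the error of shearlet $\ell^1$ minimization, in the norm of [6], up to constant factors when $j$ and $q$ are large. The error tends to zero if and only if $q=o(2^{j/2})$. The same criterion holds in $L^2$ when a quadratic term is added to the objective. By contrast, for a segment of rational slope the method already fails at a bounded value of $q$, for at least a third of the positions of the grid.

The mechanism is as follows. Decimation folds about $q^2$ aliases into the frequency band, indexed by vectors $m\in\mathbb Z^2$. An alias of a shearlet resembles another shearlet only if $m$ is nearly parallel to its frequency direction. On a curve whose normal keeps turning, each alias therefore damages, on average, a bounded number of the $2^j$ shearlets along the curve. On a segment, a single alias can damage all of them.

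Regular undersampling is usually regarded as unfavorable for sparse recovery, and randomized grids are recommended instead [10]. Directional sparsity is nevertheless used to interpolate from coarse grids [15, 16, 17], but we know of no previous error bounds for $\ell^1$ minimization in this setting. For the different problem of Fourier sampling, see [1] and [14]; the latter also assumes nonvanishing curvature. Diophantine conditions appear in Katsevich's analysis of linear reconstruction of edges in tomography [12].

Our upper bounds use the cluster argument of [4, 13], with a new coherence estimate for aliases (Lemma 4). Our lower bounds come from deleting arcs that the grid does not see. Sorting the arcs of a curve by nearby rational directions is classical in lattice point theory [11]. So is the relation between Diophantine exponents and short vectors of deformed lattices [2].

The paper is organized as follows. Section 2 states Theorems 1–4, and Section 3 collects technical lemmas. Theorem 1, on wavelets, is proved in Section 4. Theorems 2–4, on shearlets, are proved in Section 5.

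### 1.1. Notation and basic definitions

Points $x\in\mathbb R^2$ are column vectors, frequencies $\xi$ are row vectors, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. For a Parseval frame $\Psi=\{\psi_\eta\}$ we write $\Psi^*u=\{u_\eta\}$, where $u_\eta=\langle u,\psi_\eta\rangle$. Thus $\|u\|_2=\|\Psi^*u\|_2\le\|\Psi^*u\|_1$.

For a unit vector $n$, let $n^\perp$ be its rotation by $\pi/2$, and define the matrix $D_{j,n}$ by
$$D_{j,n}\,x=(2^{2j}\,n\cdot x,\ 2^{j}\,n^\perp\cdot x)^T .$$

The letters $c,C$ denote positive constants. They may depend on the frames and on the objects $S,g,\mu$ introduced below, but not on the scale, the mask or the position of $S$. We write $X\simeq Y$ if $cY\le X\le CY$.

### 1.2. Multiscale representations: wavelets and shearlets

We use the frames of [8, 9]. Let $W\ge0$ be smooth, even and supported in $\{\frac1{16}\le|\xi|_\infty\le\frac12\}$, with $\sum_{j\in\mathbb Z}W(2^{-2j}\xi)^2=1$ for $\xi\ne0$. The Parseval frame of wavelets $\Phi$ is given by
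$$\hat\phi_{j,k}(\xi)=2^{-2j}W(2^{-2j}\xi)\,e^{2\pi i2^{-2j}\xi k},\qquad j\in\mathbb Z,\ k\in\mathbb Z^2 .$$

Let $V$ be smooth and supported in $[-1,1]$, with $\sum_{\ell\in\mathbb Z}|V(u-\ell)|^2=1$ and with $V-1$ vanishing to infinite order at $0$. The Parseval frame of shearlets $\Psi$ contains the functions
$$\hat\psi_{j,\ell,k}(\xi)=2^{-\frac32j}\,W(2^{-2j}\xi)\,V\Big(2^j\frac{\xi_2}{\xi_1}-\ell\Big)e^{2\pi i\xi A^{-j}B^{-\ell}k},\qquad A=\begin{pmatrix}4&0\\0&2\end{pmatrix},\quad B=\begin{pmatrix}1&1\\0&1\end{pmatrix},$$
for $j\ge0$, $|\ell|<2^j$ and $k\in\mathbb Z^2$. It also contains the same functions with the coordinates exchanged, the boundary shearlets with $\ell=\pm2^j$, and a coarse scale system [8].

We group the translates of each function into a *channel* $\omega$. A channel has a scale $j_\omega$ and a unit direction $n_\omega$, proportional to $(1,2^{-j}\ell)$ or to $(2^{-j}\ell,1)$. For the coarse channel we set $j_\omega=0$ and $n_\omega=(1,0)$. Let $D_\omega=D_{j_\omega,n_\omega}$. Besides the Parseval identity, we use only the following properties, which are checked in Appendix A.

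**(P1)** The shearlets are indexed by $\eta=(\omega,y)$ with $y\in\Gamma_\omega$, and
$$\psi_\eta(x)=2^{\frac32j_\omega}h_\omega(D_\omega(x-y)).$$
The sets $D_\omega\Gamma_\omega$ are uniformly separated. The functions $\hat h_\omega$ are supported in a fixed disc $\{|\zeta|\le r_0\}$ and have uniformly bounded derivatives of each order.

**(P2)** Except in the coarse channel, $|\zeta_1|\ge c$ on $\operatorname{supp}\hat h_\omega$, and $\operatorname{supp}\hat\psi_\eta\subset\operatorname{supp}W(2^{-2j_\omega}\cdot)$.

**(P3)** For any unit vector $t$ and $K\ge1$, at most $CK$ channels of scale $j$ satisfy $2^j|n_\omega\cdot t|\le K$.

## 2. Main results

### 2.1. Mathematical model of inpainting

An *oval* is a simple closed smooth curve with nowhere vanishing curvature. Let $S\subset[-1,1]^2$ be an oval or a segment, with length $|S|$ and arc length parametrization $\gamma$. Let $g\not\equiv0$ be a smooth real function on $S$, vanishing near the endpoints if $S$ is a segment. As in [9, 13], the image at scale $j$ is the measure $g\,ds$ filtered by $W(2^{-2j}\cdot)$:
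$$\mathcal T_j(x)=2^{4j}\int\check W\big(2^{2j}(x-\gamma(s))\big)\,g(s)\,ds. \tag{1}$$

The Nyquist spacing of $\mathcal T_j$ is $2^{-2j}$. Accordingly, the *pixel* with center $z$ is the square $z+2^{-2j}[-\frac12,\frac12]^2$. Given a *decimation factor* $q\ge1$ and an *offset* $v\in[0,1)^2$, the known region $\mathcal K$ is the union of the pixels with centers in
$$d\,(\mathbb Z^2+v),\qquad d=q\,2^{-2j}. \tag{2}$$

Fix $\mu\ge0$. A *shearlet reconstruction* $R_j$ is any minimizer of
$$E(u)=\|\Psi^*u\|_1+\mu\,2^{-j/2}\|u\|_2^2\quad\text{subject to}\quad u\in L^2(\mathbb R^2),\ \ u=\mathcal T_j\text{ on }\mathcal K. \tag{3}$$
For $\mu=0$ this is the $\ell^1$ minimization of [9, 13]. For $\mu>0$ it is an elastic net [19], scaled so that the two terms are comparable at $u=\mathcal T_j$.

A *wavelet reconstruction* is defined in the same way with the objective $\|\Phi^*u\|_1+\mu_j\|u\|_2^2$, where the weights $\mu_j\ge0$ are arbitrary. In both cases minimizers exist, by weak compactness and Fatou's lemma.

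We use the relative errors of [6] and of [9, 13], respectively:
$$\operatorname{err}_1=\frac{\|\Psi^*(R_j-\mathcal T_j)\|_1}{\|\Psi^*\mathcal T_j\|_1},\qquad \operatorname{err}_2=\frac{\|R_j-\mathcal T_j\|_2}{\|\mathcal T_j\|_2}.$$
For wavelet reconstructions, $\Psi$ is replaced by $\Phi$. All statements below hold for every choice of minimizer.

**Theorem 1.** *Let $S$ be an oval or a segment, and let $q=q_j\to\infty$. For any offsets, wavelet reconstructions satisfy*
$$\liminf_{j\to\infty}\operatorname{err}_1>0,\qquad\liminf_{j\to\infty}\operatorname{err}_2\ge1 .$$

**Theorem 2.** *Let $S$ be an oval and $\mu\ge0$, and put $\varepsilon=\min(1,q^22^{-j})$. There are $j_0$ and $q_0$ such that, for all $j\ge j_0$, all $q\ge q_0$ and all offsets, shearlet reconstructions satisfy*
$$c\,\varepsilon\le\operatorname{err}_1\le C\varepsilon,\qquad \operatorname{err}_2\ge c\,\varepsilon^{1/2}.$$
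*If $\mu>0$, then also $\operatorname{err}_2\le C\varepsilon^{1/2}$. The upper bounds hold for all $q\ge1$.*

*In particular, $\operatorname{err}_1\to0$ if and only if $q_j=o(2^{j/2})$. For $\mu>0$ the same is true of $\operatorname{err}_2$.*

For a segment with unit tangent $t$, let $\tau\in[2,\infty]$ be the supremum of the numbers $\tau'$ such that
$$|m\cdot t|\le|m|^{1-\tau'}\quad\text{for infinitely many }m\in\mathbb Z^2 .$$
For an irrational slope this is the usual irrationality exponent. For a rational slope, including the vertical one, $\tau=\infty$.

**Theorem 3.** *Let $S$ be a segment, $\mu\ge0$, and $q=2^{\beta j}$ with $\beta\ge0$ fixed. Shearlet reconstructions satisfy the following.*

*(i) If $\beta<1/\tau$, then $\operatorname{err}_1$ and $\operatorname{err}_2$ are $O(2^{-Nj})$ for every $N$, uniformly in the offset.*

*(ii) If $\beta>1/\tau$, then for infinitely many $j$ both errors are at least $c$ on a set of offsets of measure at least $1/3$.*

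*If the slope is rational, the lower bound in (ii) holds for all large $j$ and all $q$ above a constant.*

The last theorem shows that no other arrangement of the known pixels improves the threshold of Theorem 2.

**Theorem 4.** *Let $S$ be an oval or a segment and $\mu\ge0$. Let $\mathcal K_j$ be any union of nonoverlapping pixels, of which $o(2^{3j})$ have centers in $[-3,3]^2$. Then, for all $b\in[0,1]^2$ outside a set of measure $o(1)$, shearlet reconstructions of $\mathcal T_j(\cdot-b)$ from $\mathcal K_j$ have both relative errors at least $1-o(1)$.*

**Remark 1.** A rectangle of size $2^{-2j}\times2^{-j}$ contains $2^j/q^2$ known pixels on average. Below the threshold, Theorem 2 says that $\operatorname{err}_1$ is comparable to the reciprocal of the number of known pixels per shearlet.

We have $\tau=2$ for almost every slope and, by Roth's theorem [18], for every irrational algebraic slope. Thus every oval, in every position, has the critical exponent of the most favorable segments.

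**Remark 2.** For $\mu=0$, Theorem 2 gives only $\operatorname{err}_2\le Cq^22^{-j/2}$, which tends to zero when $q=o(2^{j/4})$. We do not know whether $\operatorname{err}_2\le C\varepsilon^{1/2}$ in this case. That bound does hold after the coefficients of $R_j$ are truncated, and all our upper bounds have versions for point samples; see Remark 3. Our lower bounds concern the stated minimization problems, not all possible recovery methods.

## 3. Useful technical results

From now on $j$ is large, and we write $a=2^{j/2}$. For a Schwartz function $h$, let $\|h\|_*=\sum_{|\alpha|\le2}\|\partial^\alpha h\|_{L^1}$. The first lemma is proved in Appendix A.

**Lemma 1.** *Let $x_0\in\mathbb R^2$ and let $n$ be a unit vector.*

*(a) If $u(x)=h(D_{j,n}(x-x_0))$, then $\|\Psi^*u\|_1\le C2^{-\frac32j}\|h\|_*$.*

*(b) If $u(x)=h(2^{2j}(x-x_0))$, then $\|\Psi^*u\|_1\le C2^{-\frac32j}\|h\|_*$ and $\|\Phi^*u\|_1\le C2^{-2j}\|h\|_*$.*

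We cut $S$ into arcs of length about $2^{-j}$. Fix $0\le\theta\in C_0^\infty(-1,1)$ with $\sum_{p\in\mathbb Z}\theta(\cdot-p)=1$. For $p=0,\dots,2^j-1$, set
$$s_p=p\,2^{-j}|S|,\qquad x_p=\gamma(s_p),\qquad g_p(s)=g(s)\,\theta\big(2^j(s-s_p)/|S|\big).$$
On an oval, $s$ and $p$ are understood cyclically. Let $t_p=n_p^\perp$ be the unit tangent at $x_p$, and let $D_p=D_{j,n_p}$. Define $T_p$ by (1) with $g_p$ in place of $g$, so that $\mathcal T_j=\sum_pT_p$.

Chords and arcs of $S$ have comparable lengths. Hence, for $y\in\mathbb R^2$ and $0\le i\le j$,
$$2^j|x_p-x_{p'}|\simeq|p-p'|,\qquad\sum_p(1+2^i|x_p-y|)^{-2}\le C2^{j-i}. \tag{4}$$
For the same reason, the function
$$G(x)=2^{2j}\int_S\big(1+2^{2j}|x-\gamma(s)|\big)^{-4}ds$$
is bounded. Since $\check W$ is a Schwartz function, for $|\alpha|\le2$ we have
$$\sum_p|\partial^\alpha T_p|\le C\,2^{2j(1+|\alpha|)}G,\qquad G\le C,\qquad\int G\le C2^{-2j}. \tag{5}$$

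Let $g_*=\frac12\max|g|$. For a set $P$ of indices, write $T_P=\sum_{p\in P}T_p$ and $g_P=\sum_{p\in P}g_p$.

**Lemma 2.** *We have $T_p(x)=2^{2j}H_p(D_p(x-x_p))$, where the functions $H_p$ lie in a fixed bounded subset of the Schwartz class. Moreover, for every $P$,*
$$\|T_P\|_2^2\ge c\,2^{2j}\,\big|\{s:|g_P(s)|\ge g_*\}\big|. \tag{6}$$

**Proof.** The arc carrying $g_p$ is a graph $x_p+2^{-2j}f(u)n_p+2^{-j}u\,t_p$ with $|u|\le C$, and on it $g_p\,ds=2^{-j}b(u)\,du$. The graph is tangent to $t_p$ at $u=0$, so $f$, $b$ and their derivatives of each order are uniformly bounded. Substituting $u=z_2-2^{-j}r$ in (1) gives
$$H_p(z)=\int\check W\big((z_1-f(z_2-2^{-j}r))\,n_p+r\,t_p\big)\,b(z_2-2^{-j}r)\,dr .$$
Every $z$-derivative of the integrand is $O((1+|z_1|+|r|)^{-N})$ for all $N$, and vanishes unless $|z_2|\le C+|r|$. This proves the first claim.

The function $g_P$ is bounded and has Lipschitz constant at most $C2^j$. Hence, uniformly in $s$ and $P$,
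$$\begin{aligned}2^{-2j}T_P(\gamma(s))&=\int\check W\big(2^{2j}(\gamma(s)-\gamma(s+2^{-2j}r))\big)\,g_P(s+2^{-2j}r)\,dr\\&=g_P(s)\int_{\mathbb R}\check W(r\gamma'(s))\,dr+o(1).\end{aligned}$$
Here the comparison of chords and arcs supplies the majorant $C(1+|r|)^{-2}$.

The last integral equals $\int_{\mathbb R}W(r\gamma'(s)^\perp)\,dr$. This is at least $c$, because $W$ is continuous, nonnegative and not identically zero on any ray. By (5), $|\nabla T_P|\le C2^{4j}$. So whenever $|g_P(s)|\ge g_*$, we have $|T_P|\ge c2^{2j}$ on the normal segment of length $c2^{-2j}$ through $\gamma(s)$. Integration gives (6). $\square$

The next lemma is an almost orthogonality estimate of a standard type (cf. [7]). Let $M_j$ be the set of indices $\eta=(\omega,y)$ with $|j_\omega-j|\le1$. For $\eta\in M_j$, define
$$\Delta(p,\eta)=1+2^j|n_\omega\cdot t_p|+|D_p(y-x_p)|.$$
Note that $\Delta(p,\eta)\ge1+2^j|y-x_p|$.

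**Lemma 3.** *We have $\langle T_p,\psi_\eta\rangle=0$ for $\eta\notin M_j$. For $\eta\in M_j$ and every $N$,*
$$|\langle T_p,\psi_\eta\rangle|\le C_N\,a\,\Delta(p,\eta)^{-N},\qquad\|D_\omega D_p^{-1}\|\le C\Delta(p,\eta).$$
*For $K\ge1$, at most $CK^5$ indices $\eta\in M_j$ satisfy $\Delta(p,\eta)\le K$.*

**Proof.** The first claim follows from the frequency supports. Let $\lambda=1+2^j|n_\omega\cdot t_p|$. Multiplying out the matrices gives
$$\|D_\omega D_p^{-1}\|+\|D_pD_\omega^{-1}\|\le C\lambda .$$
If $\Delta(p,\eta)\le K$, then (P3) leaves at most $CK$ channels. In each of them $|D_\omega(y-x_p)|\le CK^2$, which leaves at most $CK^4$ points $y$.

By (P1) and (P2), $2^{-j}|\xi\cdot t_p|\ge c\lambda-C$ on $\operatorname{supp}\hat\psi_\eta$. By Lemma 2, $|\hat T_p|\le C_N2^{-j}\lambda^{-2N}$ on this set. Since $\|\hat\psi_\eta\|_{L^1}\le C2^{3j/2}$, we obtain
$$|\langle T_p,\psi_\eta\rangle|\le C_N\,a\,\lambda^{-2N}.$$
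We also have $|\psi_\eta(x)|\le C_N2^{3j/2}\lambda^N(1+|D_p(x-y)|)^{-N}$. Integrating this against $|T_p|$ gives
$$|\langle T_p,\psi_\eta\rangle|\le C_N\,a\,\lambda^N(1+|D_p(y-x_p)|)^{-N}.$$
Since $N$ is arbitrary, the geometric mean of the two bounds proves the decay. $\square$

By Lemma 3, (4) and the Parseval identity, there is a constant $C_0$ such that, for all $P$ and $\eta$,
$$|\langle T_P,\psi_\eta\rangle|\le C_0\,a,\qquad (C_0a)^{-1}\|T_P\|_2^2\le\|\Psi^*T_P\|_1\le Ca\,\#P. \tag{7}$$
Together with (5) and (6), this gives
$$\|\mathcal T_j\|_2\simeq2^j,\qquad\|\Psi^*\mathcal T_j\|_1\simeq a\,2^j. \tag{8}$$
For ovals, the first relation is also Lemma 4 of [9].

## 4. Inpainting using wavelets

We compare the minimizer with an image that keeps the known pixels and vanishes away from them.

**Proposition 1.** *Let $\mathcal K$ be a union of nonoverlapping pixels with set of centers $Z$, and let $\mathcal N=\sum_{z\in Z}G(z)$. There is a function $u_0$, equal to $\mathcal T_j$ on $\mathcal K$, such that*
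$$\|\Phi^*u_0\|_1\le C\mathcal N,\qquad\|u_0\|_2^2\le C\mathcal N,\qquad\|\Psi^*u_0\|_1\le Ca\,\mathcal N .$$

**Proof.** The functions $\theta_k(x)=\theta(2^{2j}x_1-k_1)\,\theta(2^{2j}x_2-k_2)$, $k\in\mathbb Z^2$, form a partition of unity. Let $u_0$ be the sum of those $\theta_k\mathcal T_j$ for which $\operatorname{supp}\theta_k$ meets $\mathcal K$. Each pixel meets a bounded number of these supports.

If $\operatorname{supp}\theta_k$ meets the pixel with center $z$, then $G\le CG(z)$ on $\operatorname{supp}\theta_k$. By (5), we then have $\theta_k\mathcal T_j=h(2^{2j}\cdot-k)$ with $\|h\|_*\le C2^{2j}G(z)$. Lemma 1(b) gives the first and third bounds. The second follows from $|u_0|\le C2^{2j}$ and $\|u_0\|_{L^1}\le C2^{-2j}\mathcal N$. $\square$

### 4.1. Proof of Theorem 1

At most $C(1+1/d)$ points of the grid (2) lie within distance $d$ of $S$, and each contributes at most $C$ to $\mathcal N$. By the definition of $G$, the remaining points contribute at most $C2^{2j}q^{-4}$ in total. Hence
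$$\mathcal N\le C(1+2^{2j}/q)=o(2^{2j}).$$

Comparing $R_j$ with $u_0$ shows that $\|\Phi^*R_j\|_1\le C\mathcal N$ or $\|R_j\|_2^2\le C\mathcal N$. The wavelet coefficients of $\mathcal T_j$ vanish outside the scales $j-1$, $j$, $j+1$. By (5), they are bounded by $C$, and $\|\Phi^*\mathcal T_j\|_1\le C2^{2j}$. In either case, therefore,
$$|\langle R_j,\mathcal T_j\rangle|\le C\max(\mathcal N,\,2^j\mathcal N^{1/2})=o(\|\mathcal T_j\|_2^2).$$
It follows that $|\langle R_j-\mathcal T_j,\mathcal T_j\rangle|\ge(1-o(1))\|\mathcal T_j\|_2^2$. The left side is at most $\|R_j-\mathcal T_j\|_2\|\mathcal T_j\|_2$, and also at most $C\|\Phi^*(R_j-\mathcal T_j)\|_1$. Both claims follow. $\square$

## 5. Inpainting using shearlets

For an invertible matrix $D$, let
$$\rho(D)=\min_{m\in\mathbb Z^2\setminus\{0\}}|d^{-1}mD^{-1}|.$$
This is the length of the shortest aliasing frequency in the coordinates given by $D$. For the arc with index $p$ it equals
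$$\rho_p=\rho(D_p)=q^{-1}\min_{m\ne0}\big|(m\cdot n_p,\ 2^j\,m\cdot t_p)\big|. \tag{9}$$
The arcs at risk are those for which $\rho_p$ is not large. We count them by
$$B_N=\sum_p(1+\rho_p)^{-N}\le2^j .$$

Let $e=R_j-\mathcal T_j$ and $\Theta=E(\mathcal T_j)-E(R_j)\ge0$. The next two propositions hold for both ovals and segments.

**Proposition 2.** *For every $q\ge1$ and every $N$,*
$$\|\Psi^*e\|_1+\mu a^{-1}\|e\|_2^2\le C_N\,aB_N, \tag{10}$$
$$\Theta\le C\|\Psi^*e\|_1,\qquad\Theta^2\le C_N\,aB_N^{3/2}\|e\|_2. \tag{11}$$

A *run* of length $L$ is a set of $L$ consecutive indices $p$ such that $|g|\ge g_*$ on the arc from the first $x_p$ to the last. The run is *hidden* if, for each of its indices, the ellipse
$$O_p=\{x:|D_p(x-x_p)|\le L\}$$
is disjoint from $\mathcal K$.

**Proposition 3.** *There is an integer $L\ge2$, independent of $j$ and $\mathcal K$, such that $\Theta\ge c\,aJ$ whenever there are $J$ disjoint hidden runs of length $L$.*

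We fix this value of $L$.

### 5.1. Proof of Theorem 2 (ovals)

Curvature enters only through the following proposition.

**Proposition 4.** *Let $S$ be an oval and $Q=\min(q^2,2^j)$. Then $B_3\le CQ$ for all $q\ge1$. There is $q_0$ such that, for $q\ge q_0$ and every offset, there are at least $cQ$ disjoint hidden runs.*

Propositions 2 and 4 give $\|\Psi^*e\|_1\le CaQ$ and $\mu\|e\|_2^2\le Ca^2Q$. For $q\ge q_0$, Propositions 3 and 4 give $\Theta\ge caQ$. Then (11) yields $\|\Psi^*e\|_1\ge caQ$ and $\|e\|_2\ge caQ^{1/2}$. Since $Q=2^j\varepsilon$, the theorem follows from (8). $\square$

#### 5.1.1. Proofs of Propositions 2, 3 and 4

Fix a real function $\varphi\in C_0^\infty((-\frac12,\frac12)^2)$ with $\int\varphi=1$, and set
$$w(x)=q^2\sum_{k\in\mathbb Z^2}\varphi\big(2^{2j}x-q(k+v)\big)=\sum_{m\in\mathbb Z^2}\hat\varphi(m/q)\,e^{2\pi i\,m\cdot(x/d-v)}. \tag{12}$$
The second equality is Poisson summation. The function $w$ is supported in $\mathcal K$, and $w-1$ is the sum of the aliasing terms $m\ne0$.

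**Lemma 4.** *Let $\eta=(\omega,y)\in M_j$ satisfy $\rho:=\rho(D_\omega)\ge4r_0$. Let $\eta'=(\omega',y')$ be any index, and let $j'$ be its scale. Then*
$$|\langle(w-1)\psi_\eta,\psi_{\eta'}\rangle|\le C\rho^{-1}\,2^{-\frac32|j-j'|}\,\big(1+2^{\min(j,j')}|y-y'|\big)^{-2}.$$

**Proof.** By (12) and Plancherel's theorem, the left side is at most
$$\sum_{m\ne0}|\hat\varphi(m/q)|\,\Big|\int F_m(\xi)\,e^{-2\pi i\xi(y-y')}d\xi\Big|,$$
where
$$F_m(\xi)=2^{-\frac32(j_\omega+j')}\,\hat h_\omega\big((\xi-m/d)D_\omega^{-1}\big)\,\overline{\hat h_{\omega'}(\xi D_{\omega'}^{-1})}.$$
Let $\Omega=\{|\xi D_\omega^{-1}|\le r_0\}$ and $\Omega'=\{|\xi D_{\omega'}^{-1}|\le r_0\}$. The function $F_m$ is supported in $(\Omega+m/d)\cap\Omega'$, and
$$|\partial^\alpha F_m|\le C\,2^{-\frac32(j+j')}\,2^{-|\alpha|\min(j,j')}\qquad(|\alpha|\le2).$$
After two integrations by parts, the $m$-th integral is therefore at most
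$$C\,2^{-\frac32(j+j')}\big(1+2^{\min(j,j')}|y-y'|\big)^{-2}\,|(\Omega+m/d)\cap\Omega'| .$$

We claim that
$$\sum_{m\ne0}|(\Omega+m/d)\cap\Omega'|\le8r_0\,\rho^{-1}|\Omega'|. \tag{13}$$
Apply the map $\xi\mapsto\xi D_\omega^{-1}$. The sets $\Omega+m/d$ become discs of radius $r_0$ at mutual distance at least $\rho-2r_0\ge\rho/2$. The disc with $m=0$ contains the origin, and $\Omega'$ becomes an ellipse centered at the origin.

A radius of this ellipse of length $R$ meets at most $2R/\rho$ of the discs with $m\ne0$. It thus meets their union in a set of length at most $4r_0R/\rho$. The integral of $r\,dr$ over that set is at most $8r_0\rho^{-1}\int_0^Rr\,dr$. Integrating over the angle proves (13).

Since $|\Omega'|\le C2^{3j'}$, we obtain the asserted bound with $2^{\frac32(j'-j)}$ in place of $2^{-\frac32|j-j'|}$. This suffices if $j'\le j+2$. If $j'\ge j+3$ and $F_m\not\equiv0$, then (P2) gives
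$$|m/d|\ge2^{2j'-4}-2^{2j+1}\ge2^{2j'-5}.$$
Hence $|m/q|\ge2^{2(j'-j)-5}$ and $|\hat\varphi(m/q)|\le C2^{-3(j'-j)}$, which supplies the missing factor. $\square$

**Proof of Proposition 2.** Let $\kappa>0$ be a small constant, to be chosen below. We use a cluster whose size varies from arc to arc:
$$K_p=(\kappa\rho_p)^{1/8},\qquad\Lambda_p=\{\eta\in M_j:\Delta(p,\eta)\le K_p\},\qquad\Lambda=\bigcup_p\Lambda_p .$$

*Step 1: the error cannot concentrate on $\Lambda$.* Let $\eta=(\omega,y)\in\Lambda_p$. Then $K_p\ge1$ and $2^j|y-x_p|\le K_p$. By Lemma 3,
$$\rho(D_\omega)\ge\rho_p/\|D_\omega D_p^{-1}\|\ge c\,K_p^7/\kappa ,$$
which is at least $4r_0$ for small $\kappa$. Also $\#\Lambda_p\le CK_p^5$.

We apply Lemma 4 and replace $y$ by $x_p$, at the cost of a factor $CK_p^2$. The powers of $K_p$ cancel. By (4), for every $\eta'$,
$$\sum_{\eta\in\Lambda}|\langle(w-1)\psi_\eta,\psi_{\eta'}\rangle|\le C\kappa\,2^{-\frac32|j-j'|}\sum_p\big(1+2^{\min(j,j')}|x_p-y'|\big)^{-2}\le C\kappa .$$
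Since $e$ vanishes on $\mathcal K$, we have $we=0$, and so
$$e_\eta=\langle e,(1-w)\psi_\eta\rangle=\sum_{\eta'}e_{\eta'}\,\langle\psi_{\eta'},(1-w)\psi_\eta\rangle. \tag{14}$$
Consequently
$$\sum_{\eta\in\Lambda}|e_\eta|\le C\kappa\,\|\Psi^*e\|_1. \tag{15}$$
The right side is finite because $E(R_j)\le E(\mathcal T_j)<\infty$.

*Step 2: comparison of the objectives.* Write $f_\eta=\langle\mathcal T_j,\psi_\eta\rangle$, so that $|f_\eta|\le C_0a$. Let $b_\eta=\min(|f_\eta|,|e_\eta|)$. We have $-\Theta=\sum_\eta X_\eta$, where
$$X_\eta=|f_\eta+e_\eta|-|f_\eta|+\mu a^{-1}\big(2\operatorname{Re}\bar f_\eta e_\eta+|e_\eta|^2\big).$$
On $\Lambda$ we use the bound
$$X_\eta\ge-(1+2\mu C_0)|e_\eta|+\mu a^{-1}|e_\eta|^2 .$$
Off $\Lambda$ we use
$$|f_\eta+e_\eta|-|f_\eta|\ge|e_\eta|-2b_\eta,\qquad2|f_\eta||e_\eta|\le\tfrac12|e_\eta|^2+8C_0a\,b_\eta .$$
The last inequality is checked separately for $|e_\eta|\ge4|f_\eta|$ and for $|e_\eta|<4|f_\eta|$.

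Now fix $\kappa$ so small that (15) gives $(2+2\mu C_0)\sum_{\Lambda}|e_\eta|\le\frac12\|\Psi^*e\|_1$. Summing over $\eta$, we obtain
$$\tfrac12\|\Psi^*e\|_1+\tfrac12\mu a^{-1}\|e\|_2^2+\Theta\le C\sum_{\eta\notin\Lambda}b_\eta. \tag{16}$$

*Step 3: the coefficients outside $\Lambda$.* For $r\in\{\frac23,1\}$, the decay and counting estimates of Lemma 3 give
$$\sum_{\eta\notin\Lambda}|f_\eta|^r\le\sum_p\ \sum_{\Delta(p,\eta)>K_p}|\langle T_p,\psi_\eta\rangle|^r\le C_N\,a^rB_N .$$
Using $b_\eta\le|f_\eta|$ in (16) proves (10). Using $b_\eta\le|e_\eta|$ proves the first part of (11). Finally, $b_\eta\le|e_\eta|^{1/2}|f_\eta|^{1/2}$, so Hölder's inequality gives
$$\Theta\le C\|e\|_2^{1/2}\Big(\sum_{\eta\notin\Lambda}|f_\eta|^{2/3}\Big)^{3/4}\le C_N\|e\|_2^{1/2}\,a^{1/2}B_N^{3/4}.\qquad\square$$

**Proof of Proposition 3.** The constants in this proof are independent of $L$. Let $P$ be the union of the runs, so that $\#P=JL$. Put $U=T_P$ and $U'=\mathcal T_j-U$. We show that deleting $U$ lowers the objective, and that the constraint can be restored at little cost.

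On the arc spanned by each run, $g_P=g$. Hence (6) and (7) give
$$\|\Psi^*U\|_1\ge c\,a\,(L-1)J .$$

By (4), $\Delta(p,\eta)\Delta(p',\eta)\ge c|p-p'|$. By Lemma 3, $\sum_{\eta\in M_j}\Delta(p,\eta)^{-6}\le C$. Using Lemma 3 with $N=18$, we obtain
$$\begin{aligned}I:=\sum_\eta\min(|U_\eta|,|U'_\eta|)&\le\sum_{p\in P,\ p'\notin P}\ \sum_\eta|\langle T_p,\psi_\eta\rangle|^{1/2}|\langle T_{p'},\psi_\eta\rangle|^{1/2}\\&\le Ca\sum_{p\in P,\ p'\notin P}|p-p'|^{-3}\le CaJ .\end{aligned}$$
The last step holds because each run contributes at most $2k$ pairs at distance $k$.

We have $\|\Psi^*\mathcal T_j\|_1\ge\|\Psi^*U\|_1+\|\Psi^*U'\|_1-2I$. By (7), $|\langle U,U'\rangle|\le C_0aI$, so $\|\mathcal T_j\|_2^2\ge\|U'\|_2^2-2C_0aI$. Therefore
$$E(U')\le E(\mathcal T_j)-c\,a(L-1)J+CaJ. \tag{17}$$

Let $\chi$ be a smooth cutoff, supported in the unit disc and equal to $1$ on $\{|z|\le\frac12\}$. Set
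$$U''=\sum_{p\in P}\Big(1-\chi\big(L^{-1}D_p(\cdot-x_p)\big)\Big)T_p .$$
The runs are hidden, so $U'+U''=\mathcal T_j$ on $\mathcal K$. By Lemma 2, $\|(1-\chi(\cdot/L))H_p\|_*\le C/L$. Hence $\|U''\|_{L^1}\le C2^{-j}J$, and Lemma 1(a) gives $\|\Psi^*U''\|_1\le CaJ$.

By (5), $|U'|+|U''|\le C2^{2j}$, so $\|U'+U''\|_2^2\le\|U'\|_2^2+Ca^2J$. Thus
$$E(R_j)\le E(U'+U'')\le E(U')+CaJ .$$
Combining this with (17) and taking $L$ large proves the proposition. $\square$

**Proof of Proposition 4.** The unit normal maps an oval diffeomorphically onto the circle. In particular, the tangents $t_p$ are $c2^{-j}$-separated.

*The bound on $B_3$.* Let $K\ge1$. If $\rho_p\le K$, then by (9) there is $m$ with
$$0<|m|\le Kq,\qquad|m\cdot t_p|\le Kq\,2^{-j}.$$
A given $m$ serves at most $CKq/|m|$ indices $p$. Summing over $m$ gives $\#\{p:\rho_p\le K\}\le CK^2q^2$. A dyadic sum in $K$ then yields $B_3\le Cq^2$. We also have $B_3\le2^j$.

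*Hidden runs.* Fix a closed arc $S_0$ of positive length on which $|g|>g_*$. Let $m_0=\delta Q^{1/2}$, where $\delta>0$ is a small constant. Consider the primitive vectors $m\in\mathbb Z^2$ with $|m|\le m_0$ such that $\nu=m/|m|$ is the unit normal at a point $\gamma(s(m))$ of $S_0$.

Primitive vectors have positive density in every sector. So there are at least $cm_0^2$ such vectors once $m_0$ exceeds a constant, which is the case for large $q$ and $j$. Let $p(m)$ be an index for which $s_{p(m)}$ is closest to $s(m)$. Two of these vectors make an angle of at least $m_0^{-2}$, and hence
$$|p(m)-p(m')|\ge c\,2^jm_0^{-2}-1\ge c\,\delta^{-2}-1\qquad(m\ne m'). \tag{18}$$

Fix $m$, write $p=p(m)$, and consider the height function
$$Y(x)=2^{2j}\,\nu\cdot\big(x-\gamma(s(m))\big).$$
By (2), for some real number $Y_0$,
$$Y(\mathcal K)\subset Y_0+\frac q{|m|}\,\mathbb Z+[-1,1],\qquad\frac q{|m|}\ge\delta^{-1}. \tag{19}$$

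Let $k\ge0$ range over a fixed bounded set. For large $j$, Taylor's formula and the nonvanishing curvature give
$$c\,(k-1)_+^2\le|Y(x_{p+k})|\le C(k+1)^2,\qquad|\nu\cdot t_{p+k}|\le C(k+1)2^{-j},$$
with constants independent of $k$. By the second estimate, $Y$ varies by at most $CL(k+1)$ on $O_{p+k}$.

For an integer $L'\ge L$, consider the two runs
$$\{p,\dots,p+L-1\},\qquad\{p+L'+1,\dots,p+L'+L\}.$$
For large $j$, both lie where $|g|\ge g_*$. On the ellipses of the first run, $|Y|\le CL^2$. On those of the second, $cL'^2-CLL'\le|Y|\le CL'^2$. Fix $L'$ so large that $cL'^2-CLL'>CL^2+2$.

If neither run were hidden, $Y(\mathcal K)$ would contain two numbers at distance greater than $2$ and at most $2CL'^2$. For small $\delta$ this contradicts (19). Thus each $m$ provides a hidden run. By (18), for small $\delta$ the runs obtained from different $m$ are disjoint. $\square$

**Remark 3.** The upper bounds have two variants.

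*Truncation.* Let $S$ be an oval and $\mu=0$. Replace each coefficient of $R_j$ by the nearest complex number $\tilde f_\eta$ of modulus at most $C_0a$, and put $\tilde R_j=\sum\tilde f_\eta\psi_\eta$. Then $|\tilde f_\eta-f_\eta|\le\min(2C_0a,|e_\eta|)$, and hence
$$\|\tilde R_j-\mathcal T_j\|_2^2\le2C_0a\,\|\Psi^*e\|_1\le C\varepsilon\,\|\mathcal T_j\|_2^2 .$$

*Point samples.* Suppose that in (3) we require $u=\mathcal T_j$ only at the points (2), and minimize over functions with spectrum in $[-2^{2j-1},2^{2j-1}]^2$. Then $e=\sum e_{\eta'}\psi_{\eta'}$ involves only scales $j'\le j+1$, and the series converges absolutely and uniformly. Take $\varphi$ in (12) to be the Dirac mass. Identity (14) still holds. For these scales, the proof of Lemma 4 uses only Poisson summation and the boundedness of $\hat\varphi$. So (10), the upper bounds of Theorem 2, and Theorem 3(i) remain true. In particular, these bounds do not rely on analytic continuation from the known pixels.

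### 5.2. Proof of Theorem 3 (segments)

Here $n_p=n$, $t_p=t$, $D_p=D$ and $\rho_p=\rho$ are independent of $p$.

(i) Choose $\tau'>\tau$ with $\beta<1/\tau'$. Then $|m\cdot t|\ge c|m|^{1-\tau'}$ for all $m\ne0$. By (9),
$$\rho\ge q^{-1}\min_{m\ne0}\max\big(|m|,\ c\,2^j|m|^{1-\tau'}\big)\ge c\,2^{(1/\tau'-\beta)j},$$
where $c$ depends on $\tau'$. Now apply (10) with $B_N=2^j(1+\rho)^{-N}$ and $N$ large, and use $\|e\|_2\le\|\Psi^*e\|_1$.

(ii) Choose $1<\tau'<\tau$ with $\beta>1/\tau'$. Infinitely many $m$ satisfy $|m\cdot t|\le|m|^{1-\tau'}$. For each of them, choose $j$ with $2^{j-1}<|m|^{\tau'}\le2^j$. Along these scales,
$$\rho\le3|m|/q\le3\cdot2^{(1/\tau'-\beta)j}\to0 .$$
If the slope is rational, a fixed nonzero $m\perp t$ gives $\rho\le|m|/q$ at every scale. It therefore suffices to prove the lower bound when $\rho\le\delta$, for a small constant $\delta$.

Let $m$ attain the minimum in (9), and put $Y(x)=m\cdot(x/d-v)$. This function takes integer values at the centers of the known pixels, and
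$$|Y(x)-Y(x')|\le\delta\,|D(x-x')| .$$
Hence $Y(\mathcal K)\subset\mathbb Z+[-\delta,\delta]$. On the ellipses of a run that starts at $p$, we have $|Y-Y(x_p)|\le CL\delta$. For small $\delta$, the run is therefore hidden whenever $Y(x_p)\in\mathbb Z+[\frac14,\frac34]$. This condition holds on a set of offsets of measure $\frac12$.

Fix a family of at least $c2^j$ disjoint runs. The proportion of them that satisfy the condition has mean $\frac12$ over the offsets. It is thus at least $\frac14$ on a set of measure at least $\frac13$. For these offsets, Proposition 3 gives $\Theta\ge ca2^j$. Since $B_3\le2^j$, it follows from (11) and (8) that both relative errors are at least $c$. $\square$

### 5.3. Proof of Theorem 4 (arbitrary masks)

Let $Z$ be the set of centers of $\mathcal K_j$, and let $N_j$ be the number of centers in $[-3,3]^2$. For the image translated by $b$, the quantity in Proposition 1 is $\mathcal N_b=\sum_{z\in Z}G(z-b)$.

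If $z\notin[-3,3]^2$ and $b\in[0,1]^2$, then $G(z-b)\le C2^{-6j}|z|^{-4}$. The pixels do not overlap, so these centers contribute at most $C2^{-2j}$ in total. By (5),
$$\int_{[0,1]^2}\mathcal N_b\,db\le C2^{-2j}(N_j+1)=o(2^j).$$
By Markov's inequality, $\mathcal N_b=o(2^j)$ uniformly for $b$ outside a set of measure $o(1)$. For such $b$, Proposition 1 gives
$$\|\Psi^*R_j\|_1\le E(u_0)\le Ca\,\mathcal N_b=o(a2^j).$$
By (8), $\operatorname{err}_1\ge1-o(1)$. By (7), we also have $|\langle R_j,\mathcal T_j(\cdot-b)\rangle|=o(2^{2j})$. This gives $\operatorname{err}_2\ge1-o(1)$, as in Section 4.1. $\square$

## Appendix A. Additional proofs

**Verification of (P1)–(P3).** By symmetry we consider only the first cone. In the variable $\zeta'=\xi A^{-j}B^{-\ell}$, the window of $\hat\psi_{j,\ell,k}$ is
$$W\big(\zeta_1',\,2^{-j}(\ell\zeta_1'+\zeta_2')\big)\,V(\zeta_2'/\zeta_1').$$
It is supported where $|\zeta_2'|\le|\zeta_1'|\simeq1$, and it is uniformly smooth. The matrices $B^\ell A^jD_\omega^{-1}$ and their inverses are uniformly bounded. This gives (P1).

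For a boundary channel with $j\ge1$, put $u=\zeta_2'/\zeta_1'$. The angular factor is $V(u)$ on one side of $u=0$ and $V(-u/(1\pm2^{-j}u))$ on the other. It is uniformly smooth because $V-1$ is flat at $0$. The normalization and the translation lattice change only by fixed factors [8]. The finitely many channels of scale $0$ have smooth, compactly supported windows.

Outside the coarse channel, the two terms of $\xi\cdot n_\omega$ never have opposite signs on $\operatorname{supp}\hat\psi_\eta$, and one of them has size at least $c2^{2j}$. This gives (P2). Finally, the directions of scale $j$ are $c2^{-j}$-separated up to bounded multiplicity, which gives (P3).

**Proof of Lemma 1.** Assume $\|h\|_*=1$. For a channel $\omega$ of scale $i$, let $\sigma_\omega=\sum_{y\in\Gamma_\omega}|\langle u,\psi_{\omega,y}\rangle|$. By (P1), $\sum_y|\psi_{\omega,y}|\le C2^{3i/2}$, and so
$$\sigma_\omega\le C2^{\frac32i}\|u\|_{L^1}. \tag{A.1}$$

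Suppose that $\omega$ is not the coarse channel. Let $\nu$ be a unit vector such that either $\nu=n_\omega$ or $2^i|n_\omega\cdot\nu|\ge C_1$, where $C_1$ is a large constant. With $\zeta=\xi D_\omega^{-1}$,
$$\xi\cdot\nu=2^{2i}(n_\omega\cdot\nu)(\zeta_1+b\,\zeta_2),\qquad|b|\le1/C_1 .$$
By (P2), dividing $\hat h_\omega$ by $(\zeta_1+b\zeta_2)^2$ preserves (P1). Two integrations by parts in the direction $\nu$ then give
$$\sigma_\omega\le C2^{\frac32i}\big(2^{2i}|n_\omega\cdot\nu|\big)^{-2}\|\partial_\nu^2u\|_{L^1}. \tag{A.2}$$

(a) Let $t=n^\perp$, $k=i-j$ and $\lambda=2^i|n_\omega\cdot t|$. We have
$$\|u\|_{L^1}\le2^{-3j},\qquad\|\partial_t^2u\|_{L^1}\le2^{-j},\qquad\|\partial_\nu^2u\|_{L^1}\le C2^j\ \text{ for every }\nu .$$
By (A.1) and (A.2),
$$\sigma_\omega\le C2^{-\frac32j}\,2^{\frac32k}\min(1,2^{-4k}),$$
and, if $\lambda\ge C_1$,
$$\sigma_\omega\le C2^{-\frac32j}\,2^{-\frac12k}\lambda^{-2}.$$

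Put $K=C_1\max(1,2^{-k})$. Use the first bound for the at most $CK$ channels with $\lambda\le K$. Use the second for the others, for which (P3) gives $\sum\lambda^{-2}\le C/K$. The channels of scale $i$ then contribute at most $C2^{-\frac32j}2^{-|k|/2}$. Summing over $k$ proves (a).

(b) Now $\|u\|_{L^1}\le2^{-4j}$, and all second derivatives of $u$ have $L^1$ norm at most $C$. There are at most $C2^i$ channels of scale $i$, so
$$\|\Psi^*u\|_1\le C\sum_{i\ge0}2^{\frac52i}\min(2^{-4j},2^{-4i})\le C2^{-\frac32j}.$$
For wavelets, $\sum_k|\phi_{i,k}|\le C2^{2i}$. Moreover, $2^{4i}\phi_{i,k}$ is the Laplacian of a function of the same form, with $W$ replaced by a multiple of $W/|\xi|^2$. Hence
$$\|\Phi^*u\|_1\le C\sum_{i\in\mathbb Z}2^{2i}\min(2^{-4j},2^{-4i})\le C2^{-2j}.\qquad\square$$

## References

[1] G. S. Alberti, A. Felisi, I. Güleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020 (2026).

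[2] S. G. Dani, Divergent trajectories of flows on homogeneous spaces and Diophantine approximation, J. Reine Angew. Math., 359 (1985), pp. 55–89.

[3] V. T. Do, R. Levie, G. Kutyniok, Analysis of simultaneous inpainting and geometric separation based on sparse decomposition, arXiv:2009.09398 (2020).

[4] D. L. Donoho, G. Kutyniok, Microlocal analysis of the geometric separation problem, Comm. Pure Appl. Math., 66 (2013), pp. 1–47.

[5] M. Elad, J.-L. Starck, P. Querre, D. L. Donoho, Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA), Appl. Comput. Harmon. Anal., 19 (2005), pp. 340–358.

[6] M. Genzel, G. Kutyniok, Asymptotic analysis of inpainting via universal shearlet systems, SIAM J. Imaging Sci., 7 (2014), pp. 2301–2339.

[7] P. Grohs, G. Kutyniok, Parabolic molecules, Found. Comput. Math., 14 (2014), pp. 299–337.

[8] K. Guo, D. Labate, The construction of smooth Parseval frames of shearlets, Math. Model. Nat. Phenom., 8(1) (2013), pp. 82–105.

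[9] K. Guo, D. Labate, J. P. Rodriguez Ayllon, Image inpainting using sparse multiscale representations: image recovery performance guarantees, Appl. Comput. Harmon. Anal., 49 (2020), pp. 343–380.

[10] G. Hennenfent, F. J. Herrmann, Simply denoise: wavefield reconstruction via jittered undersampling, Geophysics, 73(3) (2008), pp. V19–V28.

[11] M. N. Huxley, Area, Lattice Points, and Exponential Sums, Oxford University Press, 1996.

[12] A. Katsevich, Novel resolution analysis for the Radon transform in $\mathbb R^2$ for functions with rough edges, arXiv:2206.04545 (2022).

[13] E. J. King, G. Kutyniok, X. Zhuang, Analysis of inpainting via clustered sparsity and microlocal analysis, J. Math. Imaging Vision, 48 (2014), pp. 205–234.

[14] G. Kutyniok, W.-Q Lim, Optimal compressive imaging of Fourier data, SIAM J. Imaging Sci., 11 (2018), pp. 507–546.

[15] H. Lakshman, W.-Q Lim, H. Schwarz, D. Marpe, G. Kutyniok, T. Wiegand, Image interpolation using shearlet based iterative refinement, arXiv:1308.1126 (2013).

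[16] S. Mallat, G. Yu, Super-resolution with sparse mixing estimators, IEEE Trans. Image Process., 19 (2010), pp. 2889–2900.

[17] M. Naghizadeh, M. D. Sacchi, Beyond alias hierarchical scale curvelet interpolation of regularly and irregularly sampled seismic data, Geophysics, 75(6) (2010), pp. WB189–WB202.

[18] K. F. Roth, Rational approximations to algebraic numbers, Mathematika, 2 (1955), pp. 1–20.

[19] H. Zou, T. Hastie, Regularization and variable selection via the elastic net, J. R. Stat. Soc. Ser. B, 67 (2005), pp. 301–320.
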